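# Matching Upper and Lower Error Bounds for the Subspace-Orbit Randomized SVD on Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace-orbit randomized SVD (SOR-SVD) builds a rank-$k$ approximation from $\ell$ Gaussian samples and $q$ power steps. We determine the mean error of each squared singular value it returns, and hence the excess of its squared Frobenius error over the optimum. One explicit function of the spectrum bounds the error from both sides, up to a factor $1\pm\varepsilon$ and a change of $O(k/\varepsilon)$ in $\ell$. The result is non-asymptotic, holds for every matrix and every $q$, and needs no gap, decay or stable-rank assumption. The same method locates the spectral error within a factor close to $\sqrt2$. All statements also apply to truncated randomized subspace iteration.

**Index Terms:** Low-rank approximation, randomized algorithms, singular values, subspace iteration, random matrices.

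## I. Introduction

Randomized low-rank approximation compresses a large matrix with a random sketch and takes a truncated SVD of the result. Its accuracy is judged by how far the computed singular values and the residual are from their optimal values. Kaloorazi and de Lamare [1] introduced SOR-SVD and gave one-sided bounds for both quantities. Such bounds do not tell us the actual error on a given matrix, or how many samples that matrix requires.

*Our Contributions*

Let $\delta_j$ be the error in the $j$-th squared singular value, $j\le k$. We define a nonincreasing function $d_j$ from the spectrum and $q$. For $0<\varepsilon<1$ and $Ck/\varepsilon\le p\le\ell$, we prove
$$(1-\varepsilon)\,d_j(\ell+p)\le \mathbb E\,\delta_j\le(1+\varepsilon)\,d_j(\ell-p),$$
with exponential tails on both sides (Theorem 2). Summing over $j$ gives the excess squared Frobenius error. Thus, on no matrix can our upper bound be improved by more than a factor $1+O(\varepsilon)$ and $O(k/\varepsilon)$ samples. Theorem 3 treats the spectral norm. We also correct the exponent in the singular value bounds of [1].

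*Notation*

The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\le\mu_2(M)\le\cdots$, and $\operatorname{neg}(M)$ counts the negative ones. A rank-$k$ truncated SVD of $B$ is written $[B]_k$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Section II reviews earlier work, and Section III recalls the algorithm. Section IV contains the results, Section V gives examples, and Section VI concludes. The random matrix estimates are proved in the appendices.

## II. Mathematical Model and Prior Works

Let $A=U\Sigma V^T\in\mathbb R^{m\times n}$ be a compact SVD, with singular values $\sigma_1\ge\dots\ge\sigma_N>0$. Assume $1\le k\le\ell<N$, since for $\ell\ge N$ the sketch captures the whole range. Put
$$\lambda_i=\sigma_i^2,\qquad w_i=\lambda_i^{2q+1},\qquad A_0=A-[A]_k .$$
For the SOR-SVD output $\hat A$, $2\le p\le \ell-k$ and $\varrho\in\{2,F\}$, the main error estimate [1, Thm. 7] is
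$$\mathbb E\|A-\hat A\|_\varrho\le\|A_0\|_\varrho+(1+\gamma_k)\sqrt k\,\nu\,\sigma_{\ell-p+1}\gamma_k^{2q}.\tag{1}$$
Here $\gamma_j=\sigma_{\ell-p+1}/\sigma_j$ and $\nu=4e\sqrt\ell\,(\sqrt{n-\ell+p}+\sqrt\ell+7)/(p+1)$. Its companion [1, Thm. 6] asserts
$$\mathbb E\,\sigma_j(\hat A)\ge\sigma_j\big(1+\nu^2\gamma_j^{4q+4}\big)^{-1/2}.\tag{2}$$

By Lemma 1 below, the proper comparison is with the theory of randomized subspace iteration. Halko et al. [2] gave its standard analysis and noted that the truncation step was not fully understood. Gu [3] and Saibaba [4] bounded truncated errors and singular values. Musco and Musco [5] and Tropp and Webber [6] gave gap-free upper bounds. Witten and Candès [7] and Epperly and Webber [8] proved bounds for the untruncated method that are sharp for the worst matrix.

The closest results are those for an individual spectrum. Dereziński et al. [9] determine the expected residual projection of a sketch when the stable rank is large. Akhtiamov et al. [10] give a formula, as $\ell\to\infty$, for the total untruncated Frobenius error with power steps. Neither treats the individual singular values or the excess error after truncation, which can be far smaller than the total. Romanov [11] analyzes an asymptotic spiked model with $q=0$. Dong et al. [12] estimate canonical angles from both sides, and Wang and Townsend [13] find the law of the largest angle. We know of no earlier two-sided estimate of $\delta_j$ valid for all spectra.

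Several ingredients of our proof come from elsewhere. The function $z$ in Appendix C is a form of the Marchenko–Pastur inverse Stieltjes transform studied by Silverstein and Choi [14]. Fan and Johnstone [15] use it for signed weights, at regular edges in the proportional limit. Our quantity $L$ plays the part of the statistical dimension in [16]. Appendix A combines rank-one spherical integrals [17], the idea of planting [18], and the zero-bias transform [19].

## III. Subspace-Orbit Randomized Singular Value Decomposition

The algorithm of [1] is as follows.

1. Draw a standard Gaussian $\Omega\in\mathbb R^{n\times\ell}$ and put $Z=(A^TA)^q\Omega$.
2. Compute orthonormal bases $Q_1$ of the range of $AZ$ and $Q_2$ of the range of $A^TAZ$.
3. Form $M=Q_1^TAQ_2$. To save a pass, one may use $Q_1^TAZ(Q_2^TZ)^\dagger$ instead.
4. Return $\hat A=Q_1[M]_kQ_2^T$.

Define
$$\delta_j=\sigma_j^2-\sigma_j(\hat A)^2\quad(j\le k),\qquad \vartheta=\|(I-Q_1Q_1^T)A\|_2^2 .$$
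The next lemma is elementary. Its bound by $\sum_j\delta_j$ is Gu's reverse Eckart–Young inequality [3].

**Lemma 1.** Almost surely, both choices in step 3 give $\hat A=Q_1[Q_1^TA]_k$. Moreover,
$$\|A-\hat A\|_F^2=\|A_0\|_F^2+\sum_{j\le k}\delta_j,\tag{3}$$
$$\max\{\lambda_{k+1},\vartheta\}\le\|A-\hat A\|_2^2\le\lambda_{k+1}+\min\Big\{\vartheta,\sum_{j\le k}\delta_j\Big\}.\tag{4}$$

*Proof.* The columns of $Q_2$ span the range of $A^TQ_1$, so $MQ_2^T=Q_1^TA$. Also $Q_2^TZ$ is invertible, because $Z^TA^TAZ\succ0$. These two facts give the first claim. It follows that $\hat A$ is an orthogonal projection of $A$, which gives (3).

The matrices $(I-Q_1Q_1^T)A$ and $Q_1Q_1^TA-\hat A$ have orthogonal column spaces, and the second has norm at most $\sigma_{k+1}$. This gives the bounds involving $\vartheta$. The other two follow from (3) and $\sigma_i(A-\hat A)\ge\sigma_{k+i}$. ∎

**Remark 1.** The exponent in (2) cannot exceed $4q+2$. Take $A=\operatorname{diag}(1,\gamma,\dots,\gamma)$ with $0<\gamma<1$, and let $g_i^T$ be the rows of $\Omega$. Lemma 1 gives
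$$\delta_1=(1-\gamma^2)\frac{\gamma^{4q+2}\xi}{1+\gamma^{4q+2}\xi},\qquad \xi=\min_{g_1^Tv=1}\sum_{i>1}(g_i^Tv)^2>0 .$$
By Fatou's lemma this contradicts (2) as $\gamma\to0$.

## IV. Analysis of SOR-SVD

For a finite real vector $a$ and vectors $g_i\in\mathbb R^r$, set
$$W(a)=\sum_i a_ig_ig_i^T,\qquad \varphi_a(x)=\sum_i\frac{a_ix}{1+a_ix}.$$
When all $a_i\ge-1$, let $L(a)=\sup_{0\le x<1}\varphi_a(x)\ge0$.

Fix $j\le k$. For $d>0$ define
$$a_i(d)=\frac{w_i(\lambda_j-d-\lambda_i)}{w_j\,d},\qquad a(d)=(a_i(d))_{i>j}.$$
Then $a_i(d)\le-1$ for $i\le j$, with equality at $i=j$, and $a_i(d)\ge-1$ for $i>j$. The function that governs the error is
$$\boxed{\,d_j(s)=\inf\{d>0:\ L(a(d))\le s\}\,},\qquad s\ge0.\tag{5}$$
The quantity $L(a(d))$ is nonincreasing in $d$ and vanishes for $d\ge\lambda_j$. Since $\varphi_a$ is concave, two nested scalar searches evaluate (5).

### A. Deterministic Error Bounds

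Let $a^\tau$ be the vector $a$ with its positive entries divided by $\tau$. For $F\in\mathbb R^{j\times r}$ define the threshold
$$T_j(a)=\inf\{\tau>0:\ \operatorname{neg}(W(a^\tau)-F^TF)\ge j\}.\tag{6}$$
The matrix in (6) decreases as $\tau$ increases.

**Theorem 1.** Let $g_i^T$ be the rows of $G=V^T\Omega$, assumed in general position, and let $d>0$. Let $T=T_j(a(d))$ be formed in $\mathbb R^\ell$, with $F$ the first $j$ rows of $G$. Let $T'=T_1(a(d))$ be formed on the subspace $\{g_1,\dots,g_{j-1}\}^\perp$, with $F=g_j^T$. Then
$$d\min\{1,T'\}\le\delta_j\le d\max\{1,T\}.$$

*Proof.* Put $\Lambda=\Sigma^2$, $Y=\operatorname{diag}(w)^{1/2}G$ and
$$M(d)=\sum_{i=1}^Na_i(d)g_ig_i^T=\frac{Y^T((\lambda_j-d)I-\Lambda)Y}{w_jd}.$$
Since $AZ=UY$, this matrix is congruent to $(\lambda_j-d)I-Q_1^TAA^TQ_1$. Hence $\delta_j<d$ if and only if $\operatorname{neg}M(d)\ge j$.

For $i>j$, the definition gives $a_i(\tau d)\le a_i(d)^\tau$ when $\tau\ge1$, and the reverse inequality when $\tau\le1$. Here the superscript is the operation used in (6).

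If $\tau>\max\{1,T\}$, then $M(\tau d)\preceq W(a(d)^\tau)-F^TF$ has at least $j$ negative eigenvalues. So $\delta_j<\tau d$.

If $\tau<\min\{1,T'\}$, then $M(\tau d)\succeq W(a(d)^\tau)-g_jg_j^T\succeq0$ on a subspace of codimension $j-1$. So $\delta_j\ge\tau d$. ∎

### B. Average-Case Error Bounds

In the next three propositions, the $g_i$ and the rows of $F$ are independent standard Gaussian vectors in $\mathbb R^r$. The vector $a$ is arbitrary, subject to $a_i\ge-1$.

**Proposition 1.** If $p>2$ and $L(a)\ge r-1+p$, then
$$\mathbb P\{T_1(a)<\tau\}\le3\tau^{(p-2)/16},\qquad 0<\tau<1.$$

**Proposition 2.** If $p>0$ and $L(a)\le r-j-p$, then
$$\mathbb P\{T_j(a)>1+\varepsilon\}\le Ce^{-c\varepsilon p},\qquad Cj/p\le\varepsilon\le1.$$

**Proposition 3.** If $p\ge120$ and $L(a)\le r-j-p$, then $\mathbb E\,T_j(a)^2\le C(1+j/p)^{34}$.

They are proved in Appendices B, C and D. Our main result follows from them.

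**Theorem 2.** For every $A$, every $q\ge0$, every $j\le k$ and every real $p\ge120$,
$$\Big(1-\frac{48}p\Big)d_j(\ell-j+p)\ \le\ \mathbb E\,\delta_j\ \le\ \Big(1+\frac jp\Big)^{C}d_j(\ell-j-p).\tag{7}$$
Each upper bound in this theorem requires the arguments of $d_j$ to be nonnegative. The Frobenius error satisfies
$$\Big(1-\frac{48}p\Big)\sum_{j\le k}d_j(\ell-j+p)\le\mathbb E\|A-\hat A\|_F^2-\|A_0\|_F^2\le\Big(1+\frac kp\Big)^{C}\sum_{j\le k}d_j(\ell-j-p).\tag{8}$$
Furthermore,
$$\mathbb P\{\delta_j<(1-\varepsilon)d_j(\ell-j+p)\}\le3e^{-\varepsilon(p-2)/16}\qquad(0<\varepsilon<1),$$
$$\mathbb P\{\delta_j>(1+\varepsilon)d_j(\ell-j-p)\}\le Ce^{-c\varepsilon p}\qquad(Cj/p\le\varepsilon\le1).$$

*Proof.* Let $0<d<d_j(\ell-j+p)$; if there is no such $d$, the lower bounds are trivial. Proposition 1 applies to $T'$ with $r=\ell-j+1$, conditionally on $g_1,\dots,g_{j-1}$. Integrating its bound gives $\mathbb E\min\{1,T'\}\ge1-48/(p+14)$. Apply Theorem 1 and let $d$ increase to $d_j(\ell-j+p)$. This proves the lower bounds for $\delta_j$.

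Now let $d>d_j(\ell-j-p)$, so that Propositions 2 and 3 apply to $T$. We claim
$$\mathbb E\max\{1,T\}\le(1+j/p)^C.\tag{9}$$
Let $C_0$ be the constant restricting $\varepsilon$ in Proposition 2. If $p\ge C_0j$, the left side of (9) is at most
$$1+\frac{C_0j}p+\int_0^1Ce^{-c\varepsilon p}d\varepsilon+\big(\mathbb ET^2\cdot\mathbb P\{T>2\}\big)^{1/2}\le1+\frac{Cj}p .$$
If $p<C_0j$, use Proposition 3 and absorb its constant into a power of $1+j/p\ge1+1/C_0$. This proves (9).

Apply Theorem 1 and let $d$ decrease to $d_j(\ell-j-p)$ to get the upper bounds for $\delta_j$. Finally, (8) follows from (3). ∎

**Remark 2.** A crude estimate of (5) already strengthens (1). Let $240\le p\le\ell-k$ be an integer. In $\varphi_{a(d)}$, bound each term with $i\le\ell-p$ by $1$ and each other term by $w_i\lambda_j/(w_jd)$. This gives
$$d_j(\ell-j-p/2)\le\frac2p\sum_{i>\ell-p}\sigma_i^2(\sigma_i/\sigma_j)^{4q}.$$
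By (4) and (8), for $\varrho\in\{2,F\}$,
$$\mathbb E\|A-\hat A\|_\varrho^2\le\|A_0\|_\varrho^2+\Big(1+\frac{2k}p\Big)^C\frac{2k}p\,\gamma_k^{4q}\sum_{i>\ell-p}\sigma_i^2 .\tag{10}$$
Since $\nu^2\ge16e^2(n-\ell+p)/(p+1)$, this implies (1) once $p/k$ exceeds an absolute constant.

For the spectral norm we apply the propositions to the complement of the sketch. For $0<t<\lambda_1$, let $\beta=\max_i(\lambda_i-t)/w_i$, attained at $i_0$. Set
$$b(t)=\Big(\frac{t-\lambda_i}{\beta w_i}\Big)_{i\ne i_0},\qquad R(t)=N-1-L(b(t)).$$
Put $R(t)=0$ for $t\ge\lambda_1$, and let $\rho(s)=\inf\{t>0:R(t)\le s\}$.

**Theorem 3.** For $120\le p\le\ell$,
$$(1-C/p)\rho(\ell+p)\le\mathbb E\vartheta\le(1+C/p)\rho(\ell-p).$$
Consequently,
$$\max\{\lambda_{k+1},(1-C/p)\rho(\ell+p)\}\le\mathbb E\|A-\hat A\|_2^2\le\lambda_{k+1}+(1+C/p)\rho(\ell-p).$$

*Proof.* The number $\vartheta$ is the largest Rayleigh quotient of $\Lambda$ on $\operatorname{range}(Y)^\perp\subset\mathbb R^N$. This subspace has the law of $\operatorname{range}(\operatorname{diag}(w)^{-1/2}G')$, where $G'$ is standard Gaussian with $r=N-\ell$ columns. In this representation, $\vartheta>t$ if and only if $\sum_iw_i^{-1}(t-\lambda_i)g_i'g_i'^T$ has a negative eigenvalue.

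Let $T=T_1(b(t))$, with $F=g_{i_0}'^T$. Comparing the weights at $t/\tau$ with $b(t)^\tau$, as in Theorem 1, gives
$$t/\max\{1,T\}\le\vartheta\le t/\min\{1,T\}.$$

If $t<\lambda_1$ and $R(t)\le\ell-p$, then $L(b(t))\ge r-1+p$. Proposition 1 then yields $\mathbb E\vartheta\le t(1+48/(p-18))$. For $t\ge\lambda_1$ this bound is trivial.

If $t<\rho(\ell+p)$, then $L(b(t))\le r-1-p$. Now (9) and Jensen's inequality give $\mathbb E\vartheta\ge t(1+1/p)^{-C}$.

Take limits in $t$ and apply (4). ∎

## V. Examples

In the first two examples $k$ and $q$ are fixed, $\ell\to\infty$ and $N/\ell\to\infty$. We use Theorem 2 with $p=\sqrt\ell$.

### A. Polynomial Decay

Let $\sigma_i=i^{-\alpha}$ with $\kappa=2\alpha(2q+1)>1$. Take $d=\lambda_j(j/(z\ell))^\kappa$ with $z>0$ fixed. For large $\ell$, all entries of $a(d)$ are positive. Dominated convergence gives
$$L(a(d))=\sum_{i>j}\frac{a_i(d)}{1+a_i(d)}\sim z\ell\int_0^\infty\frac{du}{1+u^\kappa}.$$
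Therefore
$$\mathbb E\,\delta_j\sim\sigma_j^2\Big(\frac{\pi j}{\kappa\ell\sin(\pi/\kappa)}\Big)^{\kappa}.$$
For the test spectrum $\sigma_i=1/i$ of [1] with $q=0$, the excess in (8) is asymptotic to $k\pi^2/(4\ell^2)$. The square of the last term of (1) is larger by a factor of at least $cN/\ell$.

### B. A Spectrum Without a Gap

Let $\lambda_i=1-(i-1)/N$. Then
$$\frac1N\sum_{i>j}a_i(d)\to\frac1d\Big(\frac{1-d}{2q+2}-\frac1{2q+3}\Big).$$
If this limit is negative, concavity gives $L(a(d))=0$ for large $N$. If it is positive, $L(a(d))$ grows linearly in $N$, because the weights are bounded. Hence $\mathbb E\,\delta_j\to1/(2q+3)$. The excess terms in (1) and (10) both diverge here.

### C. The Order of the Correction

Let $A$ have $j$ singular values equal to $1$ and the rest equal to $\gamma$. Let $N\to\infty$ with $N\gamma^{4q+2}=\beta$ fixed. Then $d_j(s)\to\beta/(\beta+s)$ and $\delta_j\to\beta/(\beta+\sigma_j(F)^2)$, where $F$ is a $j\times\ell$ Gaussian matrix.

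Next let $\beta\to0$, and then $\ell\to\infty$ with $j\sim\varepsilon^2\ell$ and $p=\varepsilon\ell$. We have $\sigma_j(F)^2/\ell\to(1-\varepsilon)^2$. So the ratio $\mathbb E\delta_j/d_j(\ell-j-p)$ has lower limit at least
$$\frac{1-\varepsilon-\varepsilon^2}{(1-\varepsilon)^2}=1+\varepsilon+O(\varepsilon^2).$$
As $j/p\to\varepsilon$, the upper factor in (7) cannot be replaced by $1+o(j/p)$.

## VI. Conclusion

Formula (5) describes the singular value errors and the excess Frobenius error of SOR-SVD on every matrix, with leading constant one and an additive change in the sample size. Three limitations remain. The upper bounds need $\ell\ge k+120$, and the constants from our proof are very large, so explicit bounds such as those of [3] remain preferable as numerical certificates. The two sides of (7) are close at the same $\ell$ only when $d_j$ varies little over the shift. Finally, the truncated spectral error is determined only within a factor close to $\sqrt2$.

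## Appendix A. A Planted Model

Auxiliary symbols are local to the appendices. The matrix $W(a)$ is built from independent standard Gaussian vectors in $\mathbb R^r$.

**Lemma 2.** Let $\zeta\in\mathbb R$. Let $J\subset(0,\infty)$ be an interval on which all $1+a_ix>0$ and on which
$$\psi(x)=x^{(r-1)/2}e^{\zeta x/2}\prod_i(1+a_ix)^{-1/2}$$
is integrable. Then $W(a)$ can be coupled with a symmetric matrix $\tilde W$ of order $r+1$ and a variable $X\in J$ so that:

1. The eigenvalues of $W(a)$ interlace the eigenvalues $\tilde\mu_1\le\dots\le\tilde\mu_{r+1}$ of $\tilde W$.
2. The density of $X$ is proportional to $\psi$.
3. Given $\tilde W$, the density of $X$ on $J$ is proportional to $f_1*\dots*f_{r+1}$, where $f_\alpha(x)=x^{-1/2}e^{-(\tilde\mu_\alpha-\zeta)x/2}\mathbf 1_{x>0}$.

*Proof.* Let $\tilde G$ have $r+1$ columns, and put $\tilde W=\tilde G^T\operatorname{diag}(a)\tilde G$. Give $(\tilde G,v)$ the joint density proportional to
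$$\exp\big(-\tfrac12\|\tilde G\|_F^2-\tfrac12v^T(\tilde W-\zeta I)v\big)\,\mathbf 1\{\|v\|^2\in J\},$$
and set $X=\|v\|^2$.

Given $v$, use an orthonormal basis beginning with $v/\|v\|$. Only the first column of $\tilde G$ is tilted, so the compression of $\tilde W$ to $v^\perp$ has the law of $W(a)$. This proves 1. Integrating out $\tilde G$ and using polar coordinates proves 2. Writing $v$ in an eigenbasis of $\tilde W$ proves 3. ∎

**Lemma 3.** In this coupling, let $\mathcal I=[x_-,x_+]$ have length $\Delta>0$, with $[x_-,x_++3\Delta]\subset J$.

(a) If $\tilde\mu_1\le\zeta+\kappa/\Delta$ with $\kappa\ge0$, then $\mathbb P\{X\notin \mathcal I\mid\tilde W\}\ge1/(1+e^{2\kappa})$.

(b) Suppose $J=(0,x^*)$, $\tilde\mu_1\ge\zeta+4/\Delta$, and $\operatorname{tr}(\tilde W-\zeta I)^{-1}\notin[x_--2\Delta,x_++3\Delta]$. Then $\mathbb P\{X\notin \mathcal I\mid\tilde W\}\ge1/3$.

*Proof.* (a) For $y>0$,
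$$\sqrt{y+3\Delta}-\sqrt y\ge\sqrt y-\sqrt{(y-\Delta)_+}.$$
So every translate of $x^{-1/2}\mathbf 1_{x>0}$ has at least as much mass on $[x_+,x_++3\Delta]$ as on $\mathcal I$. Over a distance $4\Delta$, the exponential in $f_1$ decreases by a factor of at most $e^{2\kappa}$. Integrate the resulting inequality against $f_2*\dots*f_{r+1}$.

(b) Condition on $\tilde W$ and put $s_\alpha=1/(\tilde\mu_\alpha-\zeta)\le\Delta/4$. Let $Y=\sum s_\alpha\xi_\alpha^2$ with independent standard normal $\xi_\alpha$. Then $X$ has the law of $Y$ conditioned on $Y\in J$. Write $\bar y=\mathbb EY=\sum s_\alpha$.

Gaussian integration by parts gives, for smooth test functions $f$,
$$\mathbb E[(Y-\bar y)f(Y)]=\sum_\alpha2s_\alpha^2\,\mathbb Ef'(Y+s_\alpha\chi_2^2),$$
with an independent $\chi^2_2$ variable. Let $E=s_\alpha\chi_2^2$, where $\alpha$ is chosen independently with probability proportional to $s_\alpha^2$. The identity says that $Y+E$ has density $\mathbb E[(Y-\bar y)\mathbf 1_{Y>x}]/\operatorname{Var}Y$. This density is nondecreasing for $x<\bar y$ and nonincreasing for $x>\bar y$. Also $\mathbb P\{E>\Delta\}\le e^{-2}$.

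Take $\mathcal I'=(x_++\Delta,x_++3\Delta)$ if $\bar y>x_++3\Delta$, and $\mathcal I'=(x_--2\Delta,x_-)$ otherwise. By monotonicity of the density,
$$\mathbb P\{Y+E\in \mathcal I'\}\ge\mathbb P\{Y+E\in[x_-,x_++\Delta]\}\ge(1-e^{-2})\mathbb P\{Y\in \mathcal I\}.$$
The left side is at most $\mathbb P\{Y\in J\setminus \mathcal I\}+e^{-2}\mathbb P\{Y\in \mathcal I\}$. Hence $\mathbb P\{Y\in J\setminus \mathcal I\}\ge\frac12\mathbb P\{Y\in \mathcal I\}$. ∎

**Lemma 4.** Let $x_0>0$ and $K>1$. Suppose that on $[x_0,Kx_0]$ all $1+a_ix>0$ and $\varphi_a(x)-\zeta x\ge r+1+\kappa$. Then
$$\mathbb P\{\mu_1(W(a))\le\zeta\}\le2K^{-\kappa/8}.$$

*Proof.* We may assume $\kappa>0$. Take $J=[x_0,Kx_0]$, and let $\mathcal I$ be its first quarter. The density of $\log X$ has logarithmic derivative $(r+1+\zeta x-\varphi_a(x))/2\le-\kappa/2$. Translating in $\log x$ gives
$$\mathbb P\{X\notin \mathcal I\}\le((K+3)/4)^{-\kappa/2}\le K^{-\kappa/8}.$$
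Now use $\tilde\mu_1\le\mu_1(W(a))$ and Lemma 3(a) with its parameter equal to zero. ∎

Below we write $\varphi_a=\varphi_+-\varphi_-$, separating the positive and the negative weights. Both parts are nondecreasing.

## Appendix B. Proof of Proposition 1

Take $2<p'<p$ and $x_0\in(0,1)$ with $\varphi_a(x_0)\ge r-1+p'$. For the weights $(a^\tau,-1)$ and $x\in[\tau x_0,\sqrt\tau x_0]$, the function $\varphi$ equals
$$\varphi_+(x/\tau)-\varphi_-(x)-\frac x{1-x}\ \ge\ r-1+p'-\frac2{\log(1/\tau)}.$$
Lemma 4 with $\zeta=0$ and $K=\tau^{-1/2}$ gives $\mathbb P\{T_1(a)<\tau\}\le2e^{1/8}\tau^{(p'-2)/16}$. Let $p'\uparrow p$. ∎

## Appendix C. Proof of Proposition 2

Put $\tau=1+\varepsilon$, rename $a^\tau$ as $a$, and let $B=W(a)$. The hypothesis forces $r\ge2$ and implies
$$\varphi_+(\tau x)-\varphi_-(x)\le r-1-p\qquad(0\le x<1).\tag{11}$$
We must show that $\operatorname{neg}(B-F^TF)\ge j$ with high probability. We first estimate the resolvent of $B$ to the left of its spectrum. If $B$ has fewer than $j$ negative eigenvalues, these estimates can be extrapolated far enough to show that $F$ supplies the missing ones.

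*Step 1: Scales.* For $u>1$ put
$$z(u)=u\big(\varphi_a(1/u)-r+1\big),\qquad\text{so that}\qquad z'(u)=\sum_i\frac{a_i^2}{(u+a_i)^2}-(r-1).$$
This function is concave, and $z(u)\le-pu$ by (11). Let $u^*$ maximize it on $[1,\infty)$, with $z(1)$ understood as a limit. Set
$$S=-z(u^*)>0,\qquad s(v)=z(u^*)-z(u^*+v).$$
The function $s$ is strictly increasing and convex, and $s'$ is concave. Moreover $s'(0)\ge0$, with equality if $u^*>1$. Thus $s(v)\le vs'(v)\le2s(v)$.

For $0<t\le1$ define $y_t$ by $s(y_t)=tS$, and put
$$u_t=u^*+y_t,\quad x_t=1/u_t,\quad\zeta_t=z(u_t)=-(1+t)S,$$
$$y=y_1,\quad D=y/u_1^2,\quad H=SD.$$
We have $\frac12\le d\log y_t/d\log t\le1$. It follows that $u_t\ge tu_1$ and
$$ty\le y_t\le\sqrt t\,y,\qquad D/2\le-\frac{dx_t}{dt}\le t^{-5/2}D.\tag{12}$$

Let $P=r-1-\varphi_a(x_1)=2S/u_1$ and $V=x_1\varphi_+'(x_1)$. By (11),
$$P\ge p+\varphi_+(\tau x_1)-\varphi_+(x_1)\ge p+\varepsilon V/2.$$
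Hence $s'(y)=P+x_1\varphi_a'(x_1)\le3P/\varepsilon$, and so $y\ge S/s'(y)\ge\varepsilon u_1/6$. Therefore
$$H\ge\varepsilon p/12.\tag{13}$$
In particular, we may assume that $H/j$ exceeds any prescribed absolute constant.

*Step 2: The resolvent.* Fix $0<t\le1/2$ and $0<\omega\le t/8$. We claim that, except with probability $Ce^{-c'H}$,
$$\mu_1(B)>\zeta_t\quad\text{and}\quad|\operatorname{tr}(B-\zeta_tI)^{-1}-x_t|\le\omega D.\tag{14}$$
Here $c'>0$ depends only on $t$ and $\omega$.

Use Lemma 2 with $J=(0,1/u^*)$ and $\zeta=\zeta_t$. Since $(\log\psi)'(x)=(\zeta_t-z(1/x))/2$, the density of $X$ is log-concave with mode $x_t$. Put $\Delta=\omega D/4$ and $\mathcal I=[x_t-\Delta/2,x_t+\Delta/2]$. By (12),
$$[x_t-8\Delta,x_t+8\Delta]\subset[x_{3t/2},x_{t/2}]\subset J,$$
and $-(\log\psi)''\ge(t/2)^{5/2}S/(2D)$ on the middle interval. Log-concavity gives
$$\mathbb P\{X\notin \mathcal I\}\le\frac{\psi(x_t-\Delta/2)+\psi(x_t+\Delta/2)}{\psi(x_t)}\le2e^{-c'H}.$$
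By Lemma 3, except with probability $2(1+e^8)e^{-c'H}$, we have $\tilde\mu_1>\zeta_t+4/\Delta$ and $|\operatorname{tr}(\tilde W-\zeta_tI)^{-1}-x_t|\le3.5\Delta$. By interlacing, the traces for $B$ and $\tilde W$ then differ by at most $\Delta/4$. This proves (14).

*Step 3: Extrapolation.* Set $\theta=10^{-10}$ and $\omega=\theta/16$. Assume (14) for $t\in\{\theta/2,\theta,2\theta,1/2\}$. Assume also that $\operatorname{neg}(B)<j$, since otherwise we are done. For $t>-1$ let
$$m_h(t)=\sum_{\mu_\alpha(B)\ge0}\big(\mu_\alpha(B)+(1+t)S\big)^{-h},\qquad U(t)=1/m_1(t).$$
We will show that
$$m_1(-1/2)\ge1+D/3.\tag{15}$$

For $t\in\{\theta,2\theta,1/2\}$, the negative eigenvalues contribute at most $2j/(\theta S)\le\omega D$ to the trace in (14). So $|m_1(t)-x_t|\le2\omega D$. As $x_t\ge D$, we get $m_1(t)\ge x_t/2$ and
$$|U(t)-u_t|\le4\omega y\qquad(t=\theta,\ 2\theta,\ 1/2).\tag{16}$$
Differentiation and the Cauchy–Schwarz inequality give $U'>0$ and
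$$(\log U')'=2S\Big(\frac{m_2}{m_1}-\frac{m_3}{m_2}\Big)\in\Big[-\frac2{1+t},\,0\Big].$$
Thus $U$ is concave, and $U'$ varies by a factor of at most $9/4$ on $[0,1/2]$. By (12) and (16),
$$0.4y\le U(1/2)-U(\theta)\le y.\tag{17}$$
It follows that $U(2\theta)-U(\theta)\le5\theta y$, and then
$$y_{2\theta}-y_\theta\le6\theta y.\tag{18}$$

Suppose that $u^*-1\ge y/100$. Then $s'(0)=0$. Since $u^*+a_i\ge y/100$, the function $s''(v)=2\sum a_i^2(u^*+a_i+v)^{-3}$ lies between $101^{-3}s''(0)$ and $s''(0)$ on $[0,y]$. Comparing $s(y_\theta)=\theta S$ with $s(y)=S$ gives $y_\theta\ge101^{-3/2}\sqrt\theta\,y$. Also $y_{2\theta}\ge\sqrt2\,y_\theta$. So $y_{2\theta}-y_\theta\ge4\cdot10^{-4}\sqrt\theta\,y$, which contradicts (18).

Hence $u^*<1+y/100$, and (16) gives $U(\theta)\le1+0.02y$. By concavity and (17),
$$0<U(-1/2)\le U(\theta)-\big(U(1/2)-U(\theta)\big)\le1-y/3.$$
Since $y\ge D$, this proves (15).

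*Step 4: Adding $F$.* Condition on a matrix $B$ satisfying (15), with orthonormal eigenvectors $v_\alpha$. Form the invertible matrix $B'\succeq B$ by adding $S/4$ to each nonnegative eigenvalue. Let
$$R=\sum_{\mu_\alpha\ge0}(\mu_\alpha+S/4)^{-1}v_\alpha v_\alpha^T.$$
Then $FRF^T$ has the form $W(\cdot)$ in dimension $j$. On $[S/8,S/4]$, its function $\varphi$ satisfies
$$\varphi(x)-x\ge x\big(m_1(-1/2)-1\big)\ge H/24\ge j+1+H/48.$$
By Lemma 4 with $\zeta=1$, we have $FRF^T\succ I$ except with probability $2e^{-cH}$.

On this event, $I-FB'^{-1}F^T$ is a negative definite matrix plus a matrix of rank at most $\operatorname{neg}(B')$. Taking both Schur complements of $\begin{pmatrix}B'&F^T\\F&I\end{pmatrix}$ gives
$$\operatorname{neg}(B-F^TF)\ge\operatorname{neg}(B'-F^TF)=\operatorname{neg}(B')+\operatorname{neg}(I-FB'^{-1}F^T)\ge j.$$
The total failure probability is at most $Ce^{-cH}$, and (13) completes the proof. ∎

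## Appendix D. Proof of Proposition 3

Let $a^+$ and $a^-$ be the positive and negative parts of $a$. Put
$$B=W(a^+),\qquad\Gamma=W(a^-)+F^TF,\qquad\alpha=\sum_ia_i^-.$$
The matrices $B$ and $\Gamma$ are independent, and the matrix in (6) is $B/\tau-\Gamma$. The hypothesis gives
$$\varphi_+(x)\le r-j-p+2\alpha x\qquad(0\le x\le1/2).\tag{19}$$

*Step 1: Scales.* For $\eta>0$, let $x_\eta>0$ solve $\varphi_+(x)+\eta x=r+1$. The function $n(\eta)=\eta x_\eta$ is continuous, nondecreasing and bounded. Choose $\eta_0$ with $\eta_0=4(\alpha+1+n(\eta_0))$.

For $\eta\ge\eta_0$ we have $x_\eta\le1/4$. Applying (19) at $x_\eta$ and at $2x_\eta$ gives
$$n(\eta)\ge\frac{j+p}{1+\eta_0/(2\eta)},\qquad \tfrac12x_\eta\varphi_+'(x_\eta)\le\varphi_+(2x_\eta)-\varphi_+(x_\eta)\le2n(\eta).\tag{20}$$
Hence $d\log x_\eta/d\log\eta=-n/(n+x_\eta\varphi_+'(x_\eta))\le-1/5$. So $n(K\eta)\le K^{4/5}n(\eta)$ for $K\ge1$.

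*Step 2: Determinants.* Apply Lemma 2 to $a^+$, with $\zeta=-\eta$ and $J=(0,\infty)$. Let $Z(\eta)=\int\psi$ and
$$\bar n(\eta)=\eta\,\mathbb EX=-2\eta(\log Z)'(\eta).$$
The function $f(x)=\varphi_+(x)+\eta x-r-1$ is concave and increasing, and $2(x\psi)'=-f\psi$. Integration by parts gives $\mathbb Ef(X)=0$ and
$$\eta\,\mathbb E(X-x_\eta)_+^2\le\mathbb E[(X-x_\eta)_+f(X)]\le2\,\mathbb EX.$$
By Jensen's inequality, $\bar n\ge n$ and $(\bar n-n)^2\le2\bar n$. So $n\le\bar n\le2n+2\le3n$ for $\eta\ge\eta_0$.

For $K>1$ define
$$\Phi(\eta)=\log\frac{\det(B+K\eta I)}{\det(B+\eta I)},\qquad\bar\Phi(\eta)=2\log\frac{Z(\eta)}{Z(K\eta)}=\int_\eta^{K\eta}\bar n(t)\frac{dt}t.$$
Define $\tilde\Phi$ like $\Phi$, with $\tilde W$ in place of $B$. Interlacing gives $\Phi\le\tilde\Phi\le\Phi+\log K$.

In the coupling at $\eta$, the Gaussian law of $\tilde G$ is tilted by $\det(\tilde W+\eta I)^{-1/2}$. The normalizer is $Z(\eta)$ times a constant independent of $\eta$. Therefore $\mathbb Ee^{-\tilde\Phi/2}=e^{-\bar\Phi/2}$ in the coupling at $\eta$, and $\mathbb Ee^{\tilde\Phi/2}=e^{\bar\Phi/2}$ in the coupling at $K\eta$. Markov's inequality yields
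$$\mathbb P\{|\Phi(\eta)-\bar\Phi(\eta)|>15\log K\}\le2K^{-7}.\tag{21}$$

*Step 3: Small eigenvalues of $B$.* Put
$$n^*=\max\{j+p,n(\eta_0)\},\qquad h=\lceil(j+n^*)/2\rceil,\qquad K_0=(28(1+j/p))^5.$$
Let $K\ge K_0$ and $\eta_i=K^i\eta_0$. Consider $\Phi(\eta_1)-(2/K)\Phi(\eta_2)$ as a sum over the eigenvalues $\mu$ of $B$. Each term is at most $\log K$. A term with $\mu\ge\eta_3$ is nonpositive, because
$$\log\frac{\mu+\eta_2}{\mu+\eta_1}\le\frac{\eta_2-\eta_1}\mu\le\frac2K\log\frac{\mu+\eta_3}{\mu+\eta_2}.$$
Steps 1 and 2 give $\bar\Phi(\eta_2)\le3K^{4/5}\bar\Phi(\eta_1)$ and $\bar\Phi(\eta_1)\ge(1-1/K)n^*\log K$. By (21), except with probability $4K^{-7}$, the number of eigenvalues below $\eta_3$ is at least
$$(1-7K^{-1/5})n^*-30\ge(j+n^*)/2.$$
The last inequality uses $K\ge K_0$ and $p\ge120$. Thus $h\le r$, and $\mathbb P\{\mu_h(B)\ge K^3\eta_0\}\le4K^{-7}$ for all $K\ge K_0$. Since $\eta_0\le12(\alpha+h)$,
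$$\mathbb E\,\mu_h(B)^2\le C(1+j/p)^{30}(\alpha+h)^2.\tag{22}$$

*Step 4: The negative part.* Compress $\Gamma$ to the span of the first $h$ eigenvectors of $B$. Let $\gamma$ be the $j$-th largest eigenvalue of this compression. Then $T_j(a)\le\mu_h(B)/\gamma$, and $\gamma$ is independent of $B$ by rotation invariance.

Consider nonnegative weights in dimension $j$ with $\varphi(x_0)\ge j+1+\kappa$ and $\kappa\ge48$. For $0<t<1$, Lemma 4 on $[x_0,x_0/t]$ gives $\mathbb P\{\mu_1\le t\kappa/(2x_0)\}\le2t^3$. Hence
$$\mathbb E\mu_1^{-2}\le C(x_0/\kappa)^2.\tag{23}$$

If $\alpha\le8h$, keep only $F^TF$ in $\Gamma$. Its nonzero eigenvalues after compression are those of a matrix $W(\cdot)$ in dimension $j$ with $h$ unit weights. We have $h-j\ge60$ and $h/(h-j)\le2(1+j/p)$. Apply (23) with $x_0=8h/(h-j)$ and $\kappa=0.8(h-j)$.

If $\alpha>8h$, keep only $W(a^-)$ and compress further to $j$ dimensions. Since $a_i^-\le1$, we have $\varphi_{a^-}(1)\ge\alpha/2$. Apply (23) with $x_0=1$ and $\kappa=\alpha/4$.

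In both cases $\mathbb E\gamma^{-2}\le C(1+j/p)^4(\alpha+h)^{-2}$. Multiplying by (22) proves the proposition. ∎
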